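# The Exact Effective Sample Size of Dependent Data with Its Applications to Over-parameterized Regression and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for deep regression and fitted Q-iteration on dependent data usually rely on independent blocks, which turn $n$ observations into $o(n)$ independent ones. We determine how many independent observations a dependent sample really contains. For stationary β-mixing data with square-integrable conditional densities, we give a selection rule that needs no knowledge of the law and returns any fraction below $1/\tau$ of the data as a sample that is asymptotically i.i.d. in total variation. The conditional law of the response is preserved, and the design density changes by a factor $1+o(1)$. Here $\tau$ is the largest integrated autocorrelation time of the noise. For uniformly ergodic Markov chains with bounded densities, we prove that $1/\tau$ cannot be improved, and we find the finite-sample minimax order. For the transitions of a Markov decision process, the exact fraction is $1/2$, whatever the mixing time. Guarantees proved for i.i.d. data therefore pass to arbitrary learners, including over-parameterized networks trained by gradient descent, with asymptotically unchanged constants and confidence levels.

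**Keywords:** β-mixing, Effective sample size, Over-parameterization, Offline reinforcement learning, Total variation

## 1 Introduction

We study the regression model

$$Y=f_0(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\tag{1}$$

when the observations $Z_t=(X_t,Y_t)$, $1\le t\le n$, come from a strictly stationary β-mixing sequence. Feng et al. (2023) analyzed (1) for norm-constrained networks of arbitrary width and applied the analysis to fitted Q-iteration. Following Yu (1994), they replace the sample size by a number $\mu_n$ of blocks of length $a_n$, subject to $\mu_n\beta_{a_n}\to0$. This allows $\mu_n\asymp n/\log n$ under exponential mixing, and only $\mu_n=o(n^{b/(b+1)})$ when $\beta_j\asymp j^{-b}$. Their Q-iteration also requires an independent data set at each step.

Much work has gone into handling dependence for particular estimators. Ziemann and Tu (2022) and Ziemann et al. (2024) showed that for least squares over suitable classes, dependence enters the leading term only through the noise. Kohler et al. (2026) treated over-parameterized networks trained by gradient descent under exponential β-mixing. In reinforcement learning (RL), Fan et al. (2019) assumed i.i.d. transitions, whereas Antos et al. (2008) and Halgryn et al. (2026) allowed mixing ones. Each of these arguments depends on the estimator being studied.

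We ask a question that involves no estimator: *how many i.i.d. observations can be produced from $n$ dependent ones when their law is unknown?* An answer in total variation applies to every learner, test and confidence set at once. It also tells us whether the effective sample size of Markov chain Monte Carlo (Geyer, 1992), which is defined by matching one variance, can be realized by an actual sample.

Several earlier results are related. Asmussen et al. (1992) and Lovász and Winkler (1995) drew exact stationary samples from unknown finite chains. Grama and Neumann (2006) proved asymptotic equivalence of autoregression and regression in a smooth scalar model. Axelrod et al. (2020) asked when an i.i.d. sample can be enlarged. Bai and Hsing (2005), Han and Niles-Weed (2024) and Jiao et al. (2025) showed that hiding a matching or an ordering can keep a sample within bounded divergence of a product law. Hiding the order is not enough for our purpose. If $f$ has variance one and long-run variance $\sigma^2$, its normalized sum over a random fraction $\alpha$ of the data has limiting variance $1+\alpha(\sigma^2-1)$, so the total variation error does not vanish unless $\sigma^2=1$.

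Our contributions are the following.

- We construct a rule that extracts any fraction below $1/\tau$ of the data as an asymptotically i.i.d. sample (Theorem 7). We prove a matching converse around each regular Markov chain, even for procedures that may synthesize data (Theorem 8). For conditionally independent noise, $\tau=1$, so dependence among the covariates is asymptotically free.
- For chains with mixing time $t_0$ and transition density at most $B$, we show that the finite-sample minimax number of independent observations has order $n/\{t_0\log(B\wedge n/t_0)\}$ (Theorem 10). Thus the logarithm lost by blocking is unavoidable under mixing alone.
- We prove that an RL trajectory of length $n$ is worth $(1/2+o(1))n$ i.i.d. transitions (Theorem 11). Fitted Q-iteration on one trajectory then inherits the i.i.d. rate of any regression method (Corollary 12).

### 1.1 Outlines

Section 2 states the assumption and defines extraction. Section 3 presents the algorithm, its analysis and its optimality. Section 4 treats RL, and Section 5 concludes. The longer proofs are in Appendix A.

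### 1.2 Notations

All spaces are standard Borel. The law of $Z_0$ is $\mu$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. We write $\mathcal L(\cdot)$ for a law, $\mathrm{TV}\in[0,1]$ for total variation and $\mathrm{KL}$ for Kullback–Leibler divergence. Conditional expectations under $\mu$ given $X$ and given a finite partition $\mathcal P$ are denoted by $\Pi_X$ and $\Pi_{\mathcal P}$. For a probability vector $p$, put $V(p)=\operatorname{diag}(p)-pp^\top$. Its eigenvalues on $\mathbf 1^\perp$ are at least $\min_c p_c$. The symbols $\lesssim$ and $\asymp$ hide constants, and $\widetilde O$ also hides fixed powers of $\log n$.

## 2 Dependent samples and extractors

Let $\{Z_t\}_{t\in\mathbb Z}$ be strictly stationary, with mixing coefficients

$$\beta_j=\mathbb E\,\mathrm{TV}\big(\mathcal L(Z_{\ge j}\mid Z_{\le0}),\mathcal L(Z_{\ge j})\big).$$

Variables bounded by one and separated by $j$ time steps have covariance at most $2\beta_j$ in absolute value. Also, $k$ blocks separated by at least $j$ steps are within total variation $(k-1)\beta_j$ of independent blocks with the same marginals (Yu, 1994).

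**Assumption 1** *We have $\beta_j=O(j^{-2})$. Moreover, there are random probability densities $h_t\in L^2(\mu)$, jointly stationary with $Z_t$, such that*

$$\mathbb E\big[f(Z_t)-\langle f,h_t\rangle\mid Z_s,\ s\ne t\big]=0\quad\text{for every bounded }f,\tag{2}$$

*and $\Theta:=\sum_{j\ge0}\vartheta_j<\infty$, where $\vartheta_j^2=\mathbb E\big\|\mathbb E[h_0-1\mid (Z_t,h_t),\ t\ge j]\big\|^2$.*

In words, an observation still has a density when all the others are revealed, and this density is weakly dependent in time. No smoothness is required.

**Example 2** (a) Let $Z_t$ be Markov with kernel $P$ and $j$-step densities $k_j$ relative to $\mu$, and write $k=k_1$. Take

$$h_t(z)=\frac{k(Z_{t-1},z)\,k(z,Z_{t+1})}{k_2(Z_{t-1},Z_{t+1})}.$$

Then $\vartheta_j\le\vartheta_0$ for all $j$, and $\vartheta_j\le\rho_{j-2}\vartheta_0$ for $j\ge3$, where $\rho_j$ is the norm of $P^j$ on centered functions in $L^2(\mu)$. If $k\le B$, then $\mathbb E\|h_0\|^2\le\mathbb E[B^2/k_2(Z_{-1},Z_1)]\le B^2$ and

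$$\rho_j\le\|k_j-1\|_\infty\le B\sup_z\mathrm{TV}\big(P^{j-1}(z,\cdot),\mu\big).\tag{3}$$

Hence Assumption 1 holds for uniformly ergodic chains with bounded density. We call these chains *regular*. It also holds for stationary Gaussian first-order autoregressions with nonsingular innovations.

(b) Let the $Z_t$ be conditionally independent given a stationary hidden sequence $S_t$, with uniformly bounded densities $e(\cdot\mid S_t)$ relative to $\mu$. Suppose $S_t$ has mixing coefficients $O(j^{-b})$ with $b>2$. Taking $h_t=e(\cdot\mid S_t)$ gives $\vartheta_j=O(j^{-b/2})$, so Assumption 1 holds. These processes need not be Markov or exponentially mixing.

We will use the following standard moment bound. If $|u|\le1$, $\mu(u)=0$ and $I$ is any set of $r$ times, then

$$\mathbb E\Big|\sum_{t\in I}u(Z_t)\Big|^4\lesssim r^2.\tag{4}$$

To see this, relabel the times consecutively, which does not increase the mixing coefficients. At most $3r(j+1)^2$ ordered quadruples have largest gap $j$. Each contributes at most $2\beta_j$ (read as $2$ if $j=0$), plus the product of the absolute covariances of its first and last pairs. Both parts sum to $O(r^2)$.

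**Definition 3 (Autocorrelation time of the noise)** *Let $\sigma^2(f)=\sum_{j\in\mathbb Z}\operatorname{Cov}(f(Z_0),f(Z_j))$, and put*

$$\tau=1\vee\sup\{\sigma^2(f):\ f\text{ bounded},\ \Pi_Xf=0,\ \|f\|=1\}.$$

By (2), for $j\ge1$,

$$\operatorname{Cov}(f(Z_0),g(Z_j))=\mathbb E\big[\langle f,\mathbb E[h_0-1\mid Z_j]\rangle\, g(Z_j)\big].$$

This bilinear form has Hilbert–Schmidt norm at most $\vartheta_j$. Summing over $j\ne0$ gives a self-adjoint Hilbert–Schmidt operator $H$ with

$$\sigma^2(f)=\|f\|^2+\langle f,Hf\rangle\quad\text{for centered }f.\tag{5}$$

Thus $\tau$ is finite, and $\tau-1$ is the top of the spectrum of $(I-\Pi_X)H(I-\Pi_X)$.

Suppose the law of $Y_t$ given $X_t$ and the past depends only on $X_t$. Then the variables $f(Z_t)$ in Definition 3 are martingale differences, so $\tau=1$. If instead the errors in (1) form a Gaussian autoregression with coefficient $a\in[0,1)$, independent of the covariates, a Hermite expansion gives $\tau=(1+a)/(1-a)$.

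**Definition 4 (Extractor)** *A weight is a function $w(x)\ge0$ with $\mu(w)=1$. An extractor of rate $\alpha$ is a sequence of randomized maps from $(Z_1,\dots,Z_n)$ to $(W_1,\dots,W_m)$, where $m=\lfloor\alpha n\rfloor$. It is valid for a process if there are numbers $\epsilon_n\to0$ and random weights $w_n$ with $\|w_n-1\|_\infty\le\epsilon_n$ such that*

$$\mathrm{TV}\big(\mathcal L(W_1,\dots,W_m),\ \mathbb E[(w_n\mu)^{\otimes m}]\big)\to0.$$

The laws $w\mu$ and $\mu$ have the same conditional law of $Y$ given $X$. To obtain exactly $\mu^{\otimes m}$, regard all of $Z$ as the response and take $X$ constant. Then $w=1$, and $\tau$ involves all centered functions.

## 3 Error analysis

Fix a finite partition of the sample space. An exchangeable sample is i.i.d. if its cell counts are multinomial and, given the cells, its positions are independent with the right laws. Section 3.1 shows that the second property holds approximately once a small random part of the data is discarded. Section 3.2 enforces the first.

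### 3.1 Within-cell error

**Lemma 5** *Suppose Assumption 1 holds. Let $\mathcal P$ be a finite partition whose cells have mass at least $\mu_{\min}>0$, and put $\omega(\mathcal P)^2=\mathbb E\|(I-\Pi_{\mathcal P})h_0\|^2$. Draw $T_1,\dots,T_s$ without replacement from $\{1,\dots,N\}$, independently of the process. Let $W_i=Z_{T_i}$, let $C_i$ be its cell, and put $r=N-s+1$. Then*

$$\mathbb E\,\mathrm{KL}\Big(\mathcal L(W\mid C)\,\Big\|\,\bigotimes_{i\le s}\mu(\cdot\mid C_i)\Big)\le\frac{4s\,\Theta\,\omega(\mathcal P)}{r}+\frac{C_\beta\,s}{r^2\mu_{\min}^4},$$

*where $C_\beta$ depends only on $\sup_jj^2\beta_j$. The last term is absent if $\mathcal P$ has one cell.*

**Proof** Let $\mathcal G=\sigma(T_i,W_i:i<s)$. Apply the chain rule, and in its $i$th term condition further on all $(T_j,W_j)$ with $j\ne i$. By convexity and exchangeability, the left side is at most

$$s\,\mathbb E\,\mathrm{KL}\big(\mathcal L(W_s\mid\mathcal G,C_s)\,\|\,\mu(\cdot\mid C_s)\big).\tag{6}$$

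Given $\mathcal G$, the time $T_s$ is uniform on the set $J$ of $r$ unused times and is independent of the process. By (2), $W_s$ has conditional density

$$g=\mathbb E\Big[\frac1r\sum_{t\in J}h_t\ \Big|\ \mathcal G\Big].$$

So (6) equals $s\,\mathbb E\int g\log(g/\Pi_{\mathcal P}g)\,d\mu$.

Let $g_c$ be the average of $g$ on a cell $c$. For every $a>0$,

$$\int_cg\log\frac g{g_c}\,d\mu\le\int_c\Big(g\log\frac ga-g+a\Big)d\mu\le\int_c\frac{(g-a)^2}a\,d\mu.$$

Taking $a=g_c\vee\frac12$ bounds (6) by

$$2s\,\mathbb E\|(I-\Pi_{\mathcal P})g\|^2+s\max_c\mathbb P(g_c<1/2).$$

For $j\ge0$, conditioning and the Cauchy–Schwarz inequality give

$$\big|\mathbb E\langle(I-\Pi_{\mathcal P})h_0,(I-\Pi_{\mathcal P})h_j\rangle\big|=\big|\mathbb E\langle h_0-1,(I-\Pi_{\mathcal P})h_j\rangle\big|\le\vartheta_j\,\omega(\mathcal P).$$

By Jensen's inequality, $\mathbb E\|(I-\Pi_{\mathcal P})g\|^2\le2\Theta\omega(\mathcal P)/r$.

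Finally, $g_c-1$ is the conditional expectation of $\{r\mu(c)\}^{-1}\sum_{t\in J}\{1_c(Z_t)-\mu(c)\}$ given $\mathcal G$. Jensen's inequality, (4) and Markov's inequality give $\mathbb P(g_c<1/2)\lesssim r^{-2}\mu_{\min}^{-4}$. With one cell, $g_c=1$. ∎

Entropy arguments are familiar from finite de Finetti theorems (Gavalakis and Kontoyiannis, 2021). The point here is that the discarded observations hide the time of $W_s$. Its density is then an average of $r$ terms, and the resulting factor $1/r$ cancels the factor $s$ in (6).

### 3.2 Count error

Cell frequencies computed from $n$ observations have variance up to $\tau/n$ times that of one draw. Those of an i.i.d. sample of size $m$ have $1/m$ times that variance. When $m<n/\tau$, we can supply the difference as independent Gaussian noise and use the result as a quota for each cell. Passing between multinomial and Gaussian vectors by rounding follows Carter (2002).

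Fix refining finite partitions $\mathcal U^K$ and $\mathcal V^K$ of the covariate and response spaces, with at most $K$ cells each, that generate the Borel sets. Put

$$K=\lceil\log n\rceil,\qquad n_0=\lfloor n^{1/2}\rfloor,\qquad \ell=\lfloor n^{1/8}\rfloor,\qquad N=n-2n_0.$$

The first $n_0$ observations form the *pilot*, with empirical law $\hat\mu$. The last $N$ form the *main sample*.

**Algorithm 1** (Independent sample extraction, with parameter $\theta\in(0,1)$)

1. Merge every cell of $\mathcal U^K$ of $\hat\mu$-mass below $K^{-2}$ into the heaviest cell, obtaining $\mathcal U$. Within each $u\in\mathcal U$, merge every set $u\times v$, $v\in\mathcal V^K$, of $\hat\mu$-mass below $K^{-3}$ into the heaviest such set. Call the result $\mathcal P$, and let $u(c)$ be the covariate cell of $c\in\mathcal P$.
2. With $\hat\varphi_c=1_c-\hat\mu(c\mid u(c))1_{u(c)}$, compute $\hat V=V((\hat\mu(c))_c)$ and
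$$\hat\gamma_j=\frac1{n_0}\sum_{t\le n_0-j}\hat\varphi(Z_t)\hat\varphi(Z_{t+j})^\top,\qquad\hat\Gamma=\frac{\hat\gamma_0}\theta+\sum_{j=1}^{\ell}(\hat\gamma_j+\hat\gamma_j^\top).$$
3. Let $\hat\tau$ be the least number at least $1/\theta$ with $\hat\Gamma\preceq\hat\tau\hat V$. Set $m=\lfloor\theta N/\hat\tau\rfloor$.
4. Keep each main observation independently with probability $\theta$. Let $N_c$ and $N_u$ be the kept counts, and put $\hat p_c=\hat\mu(u(c))N_c/N_{u(c)}$.
5. Draw $\xi\sim\mathcal N(0,\hat V-\frac mN\hat\Gamma)$. Obtain $M$ from $m\hat p+\sqrt m\,\xi$ by rounding all coordinates but the last, and choosing the last to make the sum $m$.
6. Choose $M_c$ kept observations uniformly without replacement from each cell $c$, and return them in uniformly random order. If Step 4 or Step 6 is impossible, return any $m$ of the observations.

Every cell has $\hat\mu$-mass at least $K^{-3}$, and $\hat\Gamma\mathbf 1=0$, so $\hat\tau$ is finite. The covariance in Step 5 is at least $(1-\theta)\hat V$.

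For the analysis, define $w=\hat\mu(u)/\mu(u)$ on each $u\in\mathcal U$, and $p_c=(w\mu)(c)$.

**Lemma 6** *Under Assumption 1, there are sets $E_n$ of pilots with $\mathbb P(E_n)\to1$ that have the following property. If the pilot is fixed in $E_n$ and the main sample has its stationary law, then uniformly over $E_n$:*

*(a) $\min_c\mu(c)\ge K^{-3}/2$ for large $n$, $\|w-1\|_\infty\to0$ and $\omega(\mathcal P)\to0$;*

*(b) $m\ge(\theta^2/\tau-o(1))n$;*

*(c) $\mathrm{TV}(\mathcal L(M),\mathrm{Mult}(m,p))\to0$, and Steps 4 and 6 are possible with probability tending to one.*

### 3.3 The exact extraction rate

Combining the two lemmas gives our main result.

**Theorem 7 (Extraction)** *Under Assumption 1, Algorithm 1 selects $m\ge(\theta^2/\tau-o_P(1))n$ observations, $\|w-1\|_\infty\to0$ in probability, and*

$$\mathbb E\,\mathrm{TV}\big(\mathcal L(W_1,\dots,W_m\mid\text{pilot}),\ (w\mu)^{\otimes m}\big)\to0.$$

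*In particular, its first $\lfloor\alpha n\rfloor$ outputs form an extractor that is valid for every process satisfying Assumption 1 with $\alpha\tau<\theta^2$.*

Since $\theta<1$ is arbitrary, every rate below $1/\tau$ is attained. A converse must involve more than one law, because a procedure that knows $\mu$ can ignore the data. An arbitrarily small neighborhood suffices. For a kernel $P$, let $\mathcal N_\delta(P)$ consist of the stationary chains whose kernels satisfy $(1-\delta)P\le P'\le(1+\delta)P$.

**Theorem 8 (Optimality)** *Let $P$ be a regular chain. Suppose that $\tau>1$, or that the noise space $\{f\in L^2(\mu):\Pi_Xf=0\}$ is infinite-dimensional.*

*(a) If $\alpha<1/\tau$, some extractor of rate $\alpha$ is valid throughout $\mathcal N_\delta(P)$ for some $\delta>0$.*

*(b) If $\alpha>1/\tau$, no extractor of rate $\alpha$ is valid throughout $\mathcal N_\delta(P)$ for any $\delta>0$.*

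The side condition only ensures that the supremum in Definition 3 equals $\tau$. Part (b) allows the extractor to know $P$ and to output points it has never seen.

**Corollary 9 (Arbitrary learners)** *Suppose Assumption 1 holds and $\alpha<1/\tau$. Suppose a learner trained on $(w\mu)^{\otimes m}$ satisfies*

$$\mathbb P\big(\|\hat f-f_0\|^2_{L^2(w\mu)}>r_m\big)\le\delta$$

*for every weight with $\|w-1\|_\infty\le1/2$ and all large $m$. When trained on the extracted sample, it satisfies*

$$\mathbb P\big(\|\hat f-f_0\|^2_{L^2(\mu)}>(1+o(1))\,r_{\lfloor\alpha n\rfloor}\big)\le\delta+o(1).$$

**Proof** Apply Theorem 7 and $\|\cdot\|^2_{L^2(w\mu)}\ge(1-\|w-1\|_\infty)\|\cdot\|^2_{L^2(\mu)}$. ∎

For example, let $X$ lie in the unit ball of $\mathbb R^d$, let $Y$ be bounded, and let $f_0$ lie in the unit $\zeta$-Hölder ball with $\zeta<(d+3)/2$. Yang and Zhou (2024) proved that truncated least squares over norm-constrained shallow ReLU networks, of any sufficiently large width, achieves $r_m=Cm^{-2\zeta/(2\zeta+d)}\log m$ for every design. Corollary 9 gives this bound for dependent data, with asymptotically the same $C$ and with $m$ arbitrarily close to $n/\tau$.

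For bounded covariates, sub-Gaussian responses and $\zeta\ge1/2$, Kohler (2025) obtained the i.i.d. rate $n^{-2\zeta/(2\zeta+d)+\epsilon}$ for an over-parameterized deep network trained by gradient descent. The version of Theorem 7 with $w=1$ transfers this rate, in probability, to every process in Assumption 1, including polynomially mixing ones. Levels of tests and coverage probabilities transfer in the same way.

### 3.4 Finite samples

Theorem 7 concerns a fixed law as $n\to\infty$. We now ask what is possible uniformly at a given sample size. Let $\mathcal C(t_0,B)$ be the class of stationary Markov chains on $[0,1]$ with

$$k\le B,\qquad\sup_{z,z'}\mathrm{TV}\big(P^{t_0}(z,\cdot),P^{t_0}(z',\cdot)\big)\le1/2.$$

Let $m^*(n,t_0,B)$ be the largest $m$ for which one randomized map of $n$ observations is within total variation $1/4$ of $\mu^{\otimes m}$ for every chain in this class.

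**Theorem 10** *There is an absolute constant $L_0$ such that, whenever $B\wedge(n/t_0)\ge L_0$,*

$$m^*(n,t_0,B)\asymp\frac n{t_0\log\{B\wedge(n/t_0)\}},$$

*with absolute implied constants.*

Without a bound on the density, blocking is therefore optimal up to constants. With such a bound, $\log n$ is replaced by $\log B$ at every sample size.

## 4 Applications in Reinforcement Learning

### 4.1 Markov Decision Process

Consider a Markov decision process (MDP) with transition kernel $P(\cdot\mid x,a)$, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. A fixed behavior policy $\pi_b$ generates one stationary trajectory with state law $\nu$. We observe the transitions $(X_t,A_t,R_t,X_{t+1})$ for $t\le n$. In Definition 4, the covariate is now $(X_t,A_t)$ and the response is $(R_t,X_{t+1})$. A valid extractor thus produces independent transitions with the true rewards and dynamics.

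Successive transitions share a state, so Assumption 1 fails for them when $\nu$ has no atoms. The cost of this overlap is exactly a factor of two.

**Theorem 11** *For every $\alpha<1/2$, one extractor of rate $\alpha$ is valid for all MDPs and behavior policies whose state chain is regular. For $\alpha>1/2$, no such extractor exists, even if the states are known to be i.i.d. on a smooth curve in $[0,1]^2$.*

The fraction does not depend on the mixing time or the dimension. The extracted transitions can be given to any offline RL algorithm, which may reuse them as often as it likes.

### 4.2 Deep Fitted Q-iteration

Assume that the state chain is regular, that there are finitely many actions, that $\pi_b\ge\pi_{\min}>0$, and that $P(\cdot\mid x,a)\le B\nu$. Write $\mathcal T^*$ for the optimal Bellman operator and $Q^*$ for its fixed point.

Let $\mathcal H$ be a class containing $(1-\gamma)\mathcal T^*Q$ for every measurable $Q$ with values in $[0,(1-\gamma)^{-1}]$. A Hölder ball has this property when the mean reward and the transition density are uniformly Hölder in the current state (Fan et al., 2019; Feng et al., 2023).

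Take any regression method with outputs in $[0,1]$. Assume its expected $L^2$ error on $m$ i.i.d. observations is at most $C_0m^{-\kappa}$, with $0<\kappa\le1/2$, for every design, whenever the responses lie in $[0,1]$ and the regression function lies in $\mathcal H$.

**Algorithm 2** (Fitted Q-iteration from one trajectory)

1. Extract $m=\lfloor\alpha n\rfloor$ transitions, where $\alpha<1/2$.
2. Let $J$ be the largest integer with $(1-\gamma)\gamma^{J-1}m\ge1$. Form disjoint batches of sizes $m_j=\lfloor(1-\gamma)\gamma^{J-j}m\rfloor$, $1\le j\le J$.
3. Set $\hat Q_0=0$. On batch $j$, regress $(1-\gamma)\{R+\gamma\max_a\hat Q_{j-1}(X',a)\}$ on $(X,A)$, and divide by $1-\gamma$ to obtain $\hat Q_j$.
4. Return the greedy policy $\pi_J$ of $\hat Q_J$.

**Corollary 12** *For every $\delta\in(0,1)$, with probability at least $1-\delta-o(1)$,*

$$\|Q^*-Q^{\pi_J}\|_\infty\le\frac{2\big(1+4C_0\sqrt{B/\pi_{\min}}\big)}{\delta\,(1-\gamma)^{3+\kappa}}\,\lfloor\alpha n\rfloor^{-\kappa}.$$

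The mixing coefficients enter only through the $o(1)$ term. For $d$-dimensional states and $\zeta<(d+3)/2$, fitting one over-parameterized network of Yang and Zhou (2024) per action allows every $\kappa<\zeta/(2\zeta+d)$. Feng et al. (2023) obtain the exponent $\zeta/(4\zeta+2d+2)$ from $J$ independent data sets, although their coverage condition is weaker than ours and they do not restrict to finite action sets.

## 5 Conclusion

Under a conditional density assumption, the integrated autocorrelation time of the noise is an exchange rate between dependent and independent observations. One selection rule attains it, and for regular Markov chains no procedure improves on it. For RL transitions, two observed steps buy one independent transition.

The exact constants are asymptotic, and the convergence of Algorithm 1 may be slow in high dimension. Theorem 10 gives the uniform answer only up to constants. The converses concern the simulation of i.i.d. data, so a particular estimator may still gain from the full sample. Behavior policies that adapt to earlier data remain to be treated.

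## Appendix A. Appendix

We prove Lemma 6, Theorems 7, 8, 10 and 11, and Corollary 12.

### A.1 Proof of Lemma 6

**Step 1: The pilot.** Call the cells of $\mathcal U^K\times\mathcal V^K$ basic. Let $E_n$ be the event that both of the following hold:

- the absolute errors of the pilot frequencies of basic cells sum to at most $n^{-1/5}$;
- the absolute errors of the lag-$j$ frequencies of pairs of basic cells, summed over all pairs and $0\le j\le\ell$, are at most $n^{-1/20}$.

A lag-$j$ frequency has variance $O((j+1)/n_0)$ and bias at most $j/n_0$. The two sums therefore have expectations $\widetilde O(n^{-1/4})$ and $\widetilde O(n^{-1/16})$. Hence $\mathbb P(E_n)\to1$.

Fix an arbitrary sequence of pilots in $E_n$. Proving the claims along every such sequence proves them uniformly. The bounds on $\min_c\mu(c)$ and $w$ are immediate. Put

$$\varphi_c=1_c-\mu(c\mid u(c))1_{u(c)},\qquad\gamma_j=\mathbb E\,\varphi(Z_0)\varphi(Z_j)^\top,$$

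$$\Gamma=\gamma_0/\theta+\sum_{j\ge1}(\gamma_j+\gamma_j^\top),\qquad V=V((\mu(c))_c).$$

Replacing $\hat\varphi$ by $\varphi$ changes $\hat\Gamma$ by $\widetilde O(\ell n^{-1/5})$. The lags above $\ell$ contribute $\widetilde O(1/\ell)$ to $\Gamma$. Therefore

$$\|\hat\Gamma-\Gamma\|+\|\hat V-V\|+\|V(p)-V\|=\widetilde O(n^{-1/20}).\tag{7}$$

All these matrices annihilate $\mathbf 1$.

**Step 2: The partitions.** The light sets merged by the algorithm have total $\mu$-mass at most $2/K+n^{-1/5}$. Fix $K_0$ and a function that is constant on the cells of $\mathcal U^{K_0}\times\mathcal V^{K_0}$. For $K\ge K_0$, it agrees outside the light sets with a $\mathcal P$-measurable function having the same bound. Such functions are dense in $L^2(\mu)$, so $\Pi_{\mathcal P}\to I$ strongly. The same argument for functions of $X$ gives $\Pi_{\mathcal U}\to\Pi_X$ strongly. Dominated convergence yields $\omega(\mathcal P)\to0$, which completes (a).

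**Step 3: The output size.** Since $H$ is compact,

$$(I-\Pi_{\mathcal U})H(I-\Pi_{\mathcal U})\to(I-\Pi_X)H(I-\Pi_X)$$

in operator norm. For $v\in\mathbb R^{\mathcal P}$, put $f_v=\sum_cv_c\varphi_c=(I-\Pi_{\mathcal U})\sum_cv_c1_c$. Then $\|f_v\|^2\le v^\top Vv$. By (5), uniformly in $v$,

$$v^\top\Gamma v=\theta^{-1}\|f_v\|^2+\langle f_v,Hf_v\rangle\le\big(\theta^{-1}+\tau-1+o(1)\big)\,v^\top Vv.$$

Now $\theta^{-1}+\tau-1\le\tau/\theta$, and $\hat V\succeq K^{-3}I$ on $\mathbf 1^\perp$. So (7) gives $\hat\tau\le\tau/\theta+o(1)$, which proves (b).

**Step 4: Gaussian approximation of the quotas.** We may assume that $\mathcal P$ has at least two cells. Let $\eta_t$ indicate that observation $t$ is kept, and put

$$S=N^{-1/2}\sum_t\eta_t\varphi(Z_t)/\theta,$$

where the sum runs over the main sample. The summands are centered and stationary, with mixing coefficients at most $\beta_j$ and long-run covariance $\Gamma$. Chebyshev's inequality for the counts gives

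$$\sqrt N(\hat p_c-p_c)=S_c\,\frac{\theta N\hat\mu(u(c))}{N_{u(c)}}=S_c+\widetilde O_P(n^{-1/5}),\tag{8}$$

uniformly in $c$.

For a Borel set $A\subset\mathbf 1^\perp$, let $F(x)=\mathbb P(\sqrt{m/N}\,x+\xi\in A)$ for $x\in\mathbf 1^\perp$. The covariance of $\xi$ is at least $(1-\theta)K^{-3}I$ on this space. Differentiating its density shows that the first three derivatives of $F$ are $\widetilde O(1)$, uniformly in $A$ and $x$. We claim that, uniformly in $A$,

$$\mathbb EF(S)=\mathbb EF(G)+o(1),\qquad G\sim\mathcal N(0,\Gamma).\tag{9}$$

Divide time into blocks of length $\lfloor n^{3/5}\rfloor$ separated by gaps of length $\lfloor n^{2/5}\rfloor$, and make four replacements.

- Delete the gaps and the final incomplete block. This changes $S$ by $\widetilde O(n^{-1/10})$ in $L^2$.
- Make the $O(n^{2/5})$ blocks independent. This costs $O(n^{-2/5})$ in total variation.
- Replace the block sums, one at a time, by centered Gaussian vectors with the same covariances. By (4), each normalized block sum has third absolute moment $\widetilde O(n^{-3/5})$. Third-order Taylor expansion of $F$ bounds the total change by $\widetilde O(n^{-1/5})$.
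- Replace the resulting covariance, which is $\Gamma+\widetilde O(n^{-1/5})$, by $\Gamma$. The bound on the second derivative of $F$ makes this change $\widetilde O(n^{-1/5})$.

This proves (9). By (8) and (9), the vector $\sqrt m(\hat p-p)+\xi$ is within $o(1)$ in total variation of

$$\mathcal N\big(0,\ \hat V+\tfrac mN(\Gamma-\hat\Gamma)\big).$$

By (7), the formula for the divergence between Gaussian laws on $\mathbf 1^\perp$, and Pinsker's inequality, this law is within $o(1)$ of $\mathcal N(0,V(p))$.

**Step 5: Rounding.** Let $y$ be an integer vector with sum $m$ and $\max_c|y_c-mp_c|\le m^{3/5}$. The number $q$ of cells and $\max_c1/p_c$ are both $\widetilde O(1)$. By Stirling's formula, the multinomial probability of $y$ is

$$(2\pi m)^{-(q-1)/2}\prod_cp_c^{-1/2}\,\exp\Big\{-\sum_c\frac{(y_c-mp_c)^2}{2mp_c}+\widetilde O(m^{-1/5})\Big\}.$$

Without the error term, this is the density of the first $q-1$ coordinates of $\mathcal N(mp,mV(p))$. That density varies by a factor $1+o(1)$ over the unit cube rounded to $y$. By Chebyshev's inequality, such $y$ carry multinomial mass $1-o(1)$. Hence $\mathrm{TV}(\mathcal L(M),\mathrm{Mult}(m,p))\to0$.

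Finally, uniformly in $c$, we have $M_c=m\mu(c)(1+o_P(1))$ and $N_c=\theta N\mu(c)(1+o_P(1))$. Since $m\le\theta^2N$, the inequalities $0<M_c\le N_c$ hold for all $c$ with probability tending to one. ∎

### A.2 Proof of Theorem 7

At an expected total variation cost of $\beta_{n_0}$, we may take the main sample independent of the pilot. Fix a pilot in $E_n$, and list the kept observations in uniformly random order. Given their number $s$, this list has the law considered in Lemma 5.

With probability tending to one, $s\le(1+\theta)N/2$. On this event, Lemma 6(a) makes the bound in Lemma 5 equal to $O(\omega(\mathcal P))+\widetilde O(1/n)=o(1)$. By Pinsker's inequality, we may keep the cell labels and replace the positions by conditionally independent draws from $\mu(\cdot\mid C_i)$, at a further cost of $o(1)$.

The quotas and the selection use only the labels and independent randomness. After the replacement, and outside an event of vanishing probability, the output has cell counts $M$, uniformly ordered labels, and conditionally independent positions with laws $\mu(\cdot\mid c)$. Because $w$ is constant on cells, these laws equal $(w\mu)(\cdot\mid c)$. With $M\sim\mathrm{Mult}(m,p)$, this describes exactly $(w\mu)^{\otimes m}$. Lemma 6 now gives the first assertion.

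For the last assertion, set $w=1$ outside $E_n$, and pad the output arbitrarily on the vanishing event $m<\lfloor\alpha n\rfloor$. ∎

### A.3 Proof of Theorem 8

**Step 1: Nearby chains.** The series $G=\sum_{j\ge0}(P^j-\mathbf 1\otimes\mu)$ converges in operator norm on bounded functions. For small $\delta$, a fixed power of every kernel $P'$ in $\mathcal N_\delta(P)$ contracts total variation by a common factor below one. Its stationary law is

$$\mu'=\mu\sum_{j\ge0}\{(P'-P)G\}^j.\tag{10}$$

Indeed, the right side has mass one and satisfies $\mu'(I-P)=\mu'(P'-P)$. Since $\mu'=\mu'P'$ and $k$ is bounded, $\|d\mu'/d\mu-1\|_\infty=O(\delta)$. In particular, $P'$ is regular.

As $\delta\to0$, each density $k'_j$ tends uniformly to $k_j$, and (3) gives a common geometric bound on $k'_j-1$. Thus the integral kernel of $H$ changes by $o(1)$ in sup norm. The projection $\Pi_X$ changes by $o(1)$ in operator norm. It follows that $\tau(P')\to\tau$ uniformly over $\mathcal N_\delta(P)$, and Theorem 7 proves (a).

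**Step 2: A least favorable family.** If the noise space is infinite-dimensional, compactness of $H$ shows that the supremum in Definition 3 is at least one. So under either side condition it equals $\tau$. Given $\alpha\tau>1$, choose a bounded $f$ with $\Pi_Xf=0$, $\|f\|=1$ and $\alpha\sigma^2>1$, where $\sigma^2=\sigma^2(f)$.

We use the perturbation from the efficiency theory of Greenwood and Wefelmeyer (1995). Put

$$\psi=Gf,\qquad\chi(z,z')=\psi(z')-P\psi(z),\qquad P_s(z,dz')=\{1+s\chi(z,z')\}P(z,dz').$$

Then $\mathbb E\chi(Z_0,Z_1)^2=\|\psi\|^2-\|P\psi\|^2=\sigma^2$. For small $|s|$, the chain $P_s$ lies in $\mathcal N_\delta(P)$. By (10) and $\mu_s=\mu_sP_s$, the density $\ell_s=d\mu_s/d\mu$ is a convergent power series in $s$ with values in $L^\infty(\mu)$. Define, with jointly measurable versions,

$$f_s=f-\frac{\Pi_X(\ell_sf)}{\Pi_X\ell_s},\qquad b(s)=\langle\dot\ell_s,f_s\rangle,\qquad v(s)=\mu_s(f_s^2).$$

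These are continuous in $s$, and $v(0)=1$. By (10), $b(0)=\mathbb E[\chi(Z_0,Z_1)\psi(Z_1)]=\sigma^2$.

**Step 3: What a valid extractor would reveal.** Suppose an extractor of rate $\alpha$ is valid for all these chains, and put $T_{n,s}=m^{-1/2}\sum_{i\le m}f_s(W_i)$. Fix $s$ and $e\in\{0,1\}$, and let $s'=s-en^{-1/2}$. Every weight satisfies $\mu_{s'}(wf_{s'})=0$. Hence

$$\mu_s(wf_{s'})=\langle\ell_s-\ell_{s'},wf_{s'}\rangle=en^{-1/2}\{b(s)+o(1)\},$$

uniformly over $\|w-1\|_\infty\le\epsilon_n$. Validity and the central limit theorem for bounded independent variables give

$$T_{n,\,s-en^{-1/2}}\ \Longrightarrow\ \mathcal N\big(e\sqrt\alpha\,b(s),\,v(s)\big)\quad\text{under }P_s.\tag{11}$$

**Step 4: The information bound.** Let $\eta$ be small, $0\le s\le\eta$ and $n\ge\eta^{-2}$. By the chain rule and a second-order expansion, the divergence of the path law under $P_{s+n^{-1/2}}$ from that under $P_s$ is at most $\sigma^2/2+O(\eta)$. The variational inequality for divergence gives, for bounded continuous $\phi$,

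$$\mathbb E_{s+n^{-1/2}}\,\phi(T_{n,s})\le\log\mathbb E_s\,e^{\phi(T_{n,s})}+\sigma^2/2+O(\eta).$$

As in Bahadur (1964), we average over the parameter to avoid assuming uniform validity. Average over $s\in[0,\eta]$, and shift the variable on the left by $n^{-1/2}$. Let $n\to\infty$, using (11) and dominated convergence, and then let $\eta\to0$. With $\xi$ standard normal, we obtain

$$\mathbb E\,\phi(\xi+\sqrt\alpha\,\sigma^2)-\log\mathbb E\,e^{\phi(\xi)}\le\sigma^2/2.$$

The supremum of the left side over $\phi$ is $\alpha\sigma^4/2$. This contradicts $\alpha\sigma^2>1$. ∎

### A.4 Proof of Theorem 10

**Construction.** Keeping every $g$th observation has total variation error at most $(n/g)2^{-\lfloor g/t_0\rfloor}$. Taking $g=t_0\lceil\log_2(4n/t_0)\rceil$ handles the case $B\ge n/t_0$.

Otherwise, take $\epsilon=1/32$ and $g=1+t_0\lceil\log_2(B/\epsilon)\rceil$. By (3), $|k_g-1|\le\epsilon$, and hence $|k_{jg}-1|\le\epsilon^j$. For the chain observed every $g$ steps, Example 2(a) gives $|h_t-1|\le3\epsilon$ and $\Theta\le10\epsilon$. Return a random half of this chain in random order. Lemma 5 with one cell bounds the divergence from $\mu^{\otimes m}$ by $120\epsilon^2$. The total variation is then at most $8\epsilon=1/4$, with $m=\lfloor n/(2g)\rfloor$.

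**Converse.** Let $L=\lfloor B\wedge(n/t_0)\rfloor$, and consider any map with $m\ge1+4n/(t_0\log_2L)$ outputs. Below, $o(1)$ refers to $L\to\infty$, uniformly in all other quantities.

Fill an $L\times D$ array with independent uniform points of $[0,1]$, where $D=L(n+m)^2$. Let $\mu$ be uniform on these points. At each step, the chain keeps its row with probability $2^{-1/t_0}$, and otherwise *refreshes* by drawing a uniform row. It always draws a new uniform column. This chain belongs to $\mathcal C(t_0,B)$.

Let $T$ be the number of pairs of outputs in a common row, minus $\binom m2/L$. Let $E$ be the event that the outputs are distinct array points and $T\le mL^{-1/3}$. Under $\mu^{\otimes m}$, the row-coincidence indicators are pairwise independent. So $T$ has mean zero and variance at most $m^2/L$, and $E$ has probability $1-o(1)$.

Now apply the map to the chain, and average over the array. With probability $1-o(1)$ all observed columns differ, and we condition on this. The data are then i.i.d. uniform and independent of the rows and the refresh times. An output that is not an observation is almost surely not an array point. Thus $E$ requires the map to select $m$ distinct times, and these times are independent of the rows and refreshes.

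Fix such times. The $m-1$ gaps between them are free of refreshes independently of one another. By convexity, the expected number of refresh-free gaps is at least

$$(m-1)\,2^{-n/\{t_0(m-1)\}}\ge(m-1)L^{-1/4}\ge4L^{3/4}/\log_2L.$$

Hence the number $A$ of selected pairs with no refresh between them is at least $mL^{-1/4}/4$ with probability $1-o(1)$.

Given the refreshes, the selected times form clusters of sizes $l_1,l_2,\dots$ with independent uniform rows, and $\sum_il_i^2=m+2A$. So $T$ has conditional mean $(1-1/L)A$ and conditional variance at most $(m+2A)^2/L$. By Chebyshev's inequality, $T\ge A/2>mL^{-1/3}$ with probability $1-o(1)$.

Therefore $E$ has averaged probability $o(1)$ under the map. For $L\ge L_0$, some array gives total variation above $1/4$. ∎

### A.5 Proof of Theorem 11

Let $k$ be the density of the state chain relative to $\nu$. The odd-numbered transitions

$$Z_i=(X_{2i-1},A_{2i-1},R_{2i-1},X_{2i})$$

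form a stationary Markov chain. Relative to its stationary law, its transition density is $k(X_{2i},X_{2i+1})$. Its $j$-step law is obtained from the $(2j-1)$-step state kernel, so it is regular.

Given the current state and action, the reward and next state are independent of the past. Hence $\tau=1$. Theorem 7, applied to these $\lceil n/2\rceil$ observations with $\theta^2>2\alpha$, proves the first assertion.

For the converse, take one action and zero rewards. Let

$$g(u)=\Phi\Big(\sum_{j\ge0}\xi_ju^j/j!\Big),$$

where the $\xi_j$ are independent standard normal variables and $\Phi$ is their distribution function. Given $g$, let the states be $(U_t,g(U_t))$, with $U_t$ i.i.d. uniform on $[0,1]$. This state chain is regular, with $k=1$.

By the Vandermonde determinant, the Gaussian series has a nonsingular covariance matrix at any finite set of distinct points. Given the data and the extractor's randomness, the value of $g$ at a new abscissa therefore has a continuous law. So, almost surely, every output state is either one of the $n+1$ observed states or lies off the graph of $g$.

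Under any law $(w\mu)^{\otimes m}$, the $m$ transitions contain $2m$ distinct states on the graph. If $2m>n+1$, the two laws are therefore singular. By Fubini's theorem, for almost every $g$ the total variation equals one for all such $n$. ∎

### A.6 Proof of Corollary 12

By Theorem 11, at a cost of $o(1)$ in probability we may assume that the transitions are i.i.d. from $w\mu$, for a fixed weight $w\ge1/2$. For a function $e(x,a)$, define

$$[e]=\sup_{x,a}\int\max_{a'}|e(x',a')|\,P(dx'\mid x,a).$$

The Cauchy–Schwarz inequality gives $[e]\le\sqrt{2B/\pi_{\min}}\,\|e\|_{L^2(w\mu)}$.

Put $\Delta_j=[\hat Q_j-Q^*]$ and $e_j=\hat Q_j-\mathcal T^*\hat Q_{j-1}$. Since $\|\mathcal T^*\hat Q_{j-1}-Q^*\|_\infty\le\gamma\Delta_{j-1}$,

$$\Delta_j\le[e_j]+\gamma\Delta_{j-1},\qquad\Delta_0\le(1-\gamma)^{-1}.$$

Batch $j$ is independent of $\hat Q_{j-1}$, so $\mathbb E\|e_j\|_{L^2(w\mu)}\le C_0m_j^{-\kappa}/(1-\gamma)$. We also have

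$$m_j\ge\tfrac12(1-\gamma)\gamma^{J-j}m,\qquad\gamma^J\le\{(1-\gamma)m\}^{-\kappa},\qquad\sum_{i\ge0}\gamma^{(1-\kappa)i}\le\frac2{1-\gamma}.$$

Unrolling the recursion gives

$$\mathbb E\Delta_J\le\big(1+4C_0\sqrt{B/\pi_{\min}}\big)(1-\gamma)^{-2-\kappa}m^{-\kappa}.$$

Because $\pi_J$ is greedy,

$$\max_aQ^*(x,a)-Q^{\pi_J}(x,\pi_J(x))\le2\max_a|\hat Q_J-Q^*|(x,a)+\|Q^*-Q^{\pi_J}\|_\infty.$$

The Bellman equations then yield $\|Q^*-Q^{\pi_J}\|_\infty\le2\gamma\Delta_J/(1-\gamma)$. Markov's inequality completes the proof. ∎
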